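# ON MINIMAX ESTIMATION OF THE BAYES RISK WHEN DENSITIES CROSS TRANSVERSALLY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ghosh and Hall showed that, in univariate classification, cross-validation is asymptotically equivalent to an oracle estimator of the Bayes risk, which is told where the weighted densities cross. We determine how far any estimator can improve on that oracle, or must fall short of it, in $d$ dimensions. The densities have known Hölder smoothness $\beta>1$ and cross transversally, in the interior of the region of interest. The minimax excess of mean squared error over the oracle's variance is governed by the smallest of
$$r_1=\frac{\beta+1}{2\beta+1},\qquad r_2=\frac{4\beta}{4\beta+d+1},\qquad r_3=\frac{\beta(\beta+1)}{2\beta+d}.$$
If $r_1$ is strictly smallest, the excess is negative and of exact order $n^{-2r_1}$. If $r_2$ is strictly smallest, it is positive and of exact order $n^{-2r_2}$. If $r_3$ is smallest, it is positive and of order $n^{-2r_3}$ up to logarithmic factors. Thus the oracle can be matched to first order when $d<\min(4\beta-1,2\beta^2)$, and no estimator is uniformly root-$n$ consistent when $d$ exceeds that value.

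**KEYWORDS.** Bayes risk, cross-validation, decision boundary, minimax lower bound, nonlinear functional, second-order efficiency.

**SHORT TITLE.** Estimating the Bayes risk.

## 1. INTRODUCTION

The Bayes risk is the standard against which classifiers are judged. If the optimal decision boundary were known, we could estimate it by counting the data on the wrong side of that boundary. We call the weighted count the oracle estimator. Ghosh and Hall (2008) proved that, for univariate kernel classifiers, cross-validation differs from the oracle by $O_p(n^{-7/10})$. They argued that the oracle leaves no room for significant improvement, and remarked that their theory has multivariate counterparts.

This raises the question of where such results end. The oracle knows the boundary but makes no use of the smoothness of the densities. A statistician can use smoothness but must estimate the boundary. We show which advantage is the greater, and by how much. For densities of known smoothness $\beta>1$ which cross transversally in the interior of a cube, the conclusions are as follows.

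(a) If $(d+1)(\beta+1)<4\beta^2$, the oracle can be beaten uniformly. The largest uniform reduction in mean squared error has exact order $n^{-2r_1}$.

(b) If the inequality is reversed, every estimator loses to the oracle somewhere. The loss has exact order $n^{-2r_2}$ as long as $r_2<r_3$.

(c) If $\beta<3$ and $d$ is large enough, a different obstruction takes over. It comes from ripples in the densities that move with the boundary, and it gives the order $n^{-2r_3}$, up to logarithms.

(d) First-order equivalence with the oracle is attainable when $d<\min(4\beta-1,2\beta^2)$. Above this dimension even uniform root-$n$ consistency is impossible.

(e) When $d=1$ and $\beta>2$, the order in (a) is also that of the largest uniform improvement on cross-validation.

Without regularity conditions, estimators of the Bayes risk can converge arbitrarily slowly (Antos, Devroye and Györfi, 1999). Under smoothness alone the problem resembles estimation of an $L_1$ norm, which is only logarithmically easier than estimation of the whole function (Lepski, Nemirovski and Spokoiny, 1999).

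Under transversality, the usual argument bounds the bias of an error count by the regret of the classifier, which is of order $n^{-2\beta/(2\beta+d)}$ (see Hall and Kang, 2005; Audibert and Tsybakov, 2007). That gives equivalence with the oracle for $d<2\beta$. Luedtke and van der Laan (2016) and Chen, Chen and Gao (2025) give related sufficient conditions for root-$n$ inference about the value of an optimal treatment rule. We know of no earlier determination of the minimax rate under transversality, to first or second order.

Several of our devices have precedents. Smoothed error counts were proposed by Glick (1978). The second-order benefit of smoothing an empirical distribution function, which underlies (a) when $d=1$, was studied by Reiss (1981), Falk (1983) and Golubev and Levit (1996). Higher-order corrections with truncation across scales come from Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008).

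Our lower bounds use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), random signs (Bickel and Ritov, 1988; Birgé and Massart, 1995), and moment matching (Lepski et al., 1999; Cai and Low, 2011). The moments are matched using a property of sums of uniform variables known from dithered quantisation (Gray and Stockham, 1993).

## 2. MAIN RESULTS

*2.1. The Bayes risk and the oracle.* Let $X_1,\ldots,X_m$ and $Y_1,\ldots,Y_n$ be independent samples from distributions $F$ and $G$ on $\mathbb R^d$, with densities $f$ and $g$. Write $\hat F$ and $\hat G$ for the empirical distributions. We assume that $n/m\to\rho\in(0,\infty)$, and that the prior probability $p\in(0,1)$ of $F$ is known. Put
$$\Delta=pf-(1-p)g,\qquad \mathcal I=[-1,1]^d,\qquad \mathcal E_1=\{x\in\mathcal I:\Delta(x)\le0\},\qquad \mathcal E_2=\mathcal I\setminus\mathcal E_1 .$$
The Bayes risk on $\mathcal I$, the oracle estimator and its variance are
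$$R=pF(\mathcal E_1)+(1-p)G(\mathcal E_2),\qquad \hat R_0=p\hat F(\mathcal E_1)+(1-p)\hat G(\mathcal E_2),\qquad V=\operatorname{var}\hat R_0 .$$
For $d=1$, $\hat R_0$ is the series $\sum_ip_iL_i$ in Theorem 2.1 of Ghosh and Hall (2008).

Let $\beta>1$ and $\ell=\lceil\beta\rceil-1$. Write $\|f\|_\beta$ for the maximum of the supremum norms of the derivatives of orders $0,\ldots,\ell$, and of the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Put $|\nabla\Delta|=\max_i|\partial_i\Delta|$. Let $\mathcal F=\mathcal F(\beta,L)$ be the class of pairs $(f,g)$ such that
$$\begin{gathered}\|f\|_\beta\le L,\quad\|g\|_\beta\le L,\quad |\Delta|+|\nabla\Delta|\ge1/L\ \text{ on }\mathcal I,\\ |\Delta|\ge1/L\ \text{ on }\partial\mathcal I,\quad\text{and $\Delta$ has a zero in }\mathcal I.\end{gathered}\tag{2.1}$$
This is a uniform, multivariate form of the requirement that the zeros of $\Delta$ be simple and interior. The decision boundary may have several components. Our object of study is the minimax excess
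$$M_n=\inf_T\ \sup_{(f,g)\in\mathcal F}\big\{E(T-R)^2-V\big\},$$
where the infimum is over all estimators. If $M_n<0$, some estimator beats the oracle at every member of $\mathcal F$.

*2.2. Summary of the three effects.* We first explain informally the exponents $r_1,r_2,r_3$ defined in the abstract.

Smoothing the error count over a distance $b$ across the boundary reduces variance by order $b/n$, at the cost of a squared bias of order $b^{2\beta+2}$. The best net gain has order $n^{-2r_1}$, whatever the dimension.

To second order, the effect on $R$ of perturbing $\Delta$ is an integral of the squared perturbation over the boundary. Bumps of width $w$ and height $w^\beta$, placed along the boundary with random signs, are undetectable if $n^2w^{4\beta+d+1}$ is small. They change $R$ by order $w^{2\beta}$, and this gives $r_2$.

Finally, the boundary can be located only to within about $n^{-\beta/(2\beta+d)}$. Consider a ripple of slightly shorter wavelength $\xi$, and height $\xi^\beta$, that moves with the boundary. Its phase relative to the boundary cannot be recovered, even by pooling information along the whole boundary. Yet that phase changes $R$ by order $\xi^{\beta+1}$, and this gives $r_3$. The rate is the pointwise estimation rate raised to the power $\beta+1$. Rates of this form occur for worst-case functionals of finite smoothness (Koltchinskii and Zhilova, 2021); here one is forced by a single classical functional.

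We show in section 4.1 that
$$r_2<\max(r_1,r_3),\tag{2.2}$$
so the cases in the next theorem are disjoint and exhaustive.

*2.3. Properties of the minimax excess.*

**Theorem 2.1.** *Let $\beta>1$ and $d\ge1$, and let $L\ge L_0$, where $L_0$ depends only on $\beta,d,p$ and $\rho$. There are constants $c,C>0$ such that the following hold for all large $n$.*

(i) *If $r_1<r_2$, that is, if $(d+1)(\beta+1)<4\beta^2$, then*
$$-Cn^{-2r_1}\le M_n\le-c\,n^{-2r_1}.$$

(ii) *If $r_2<\min(r_1,r_3)$, then*
$$c\,n^{-2r_2}\le M_n\le Cn^{-2r_2}.$$

(iii) *If $r_3\le r_2$, that is, if $(3-\beta)d\ge4\beta^2-3\beta+1$, then*
$$c\,n^{-2r_3}(\log n)^{-2\beta-2}\le M_n\le n^{-2r_3}(\log n)^C.$$

*In the remaining case, $r_1=r_2$, we have $|M_n|\le Cn^{-2r_1}$.*

A single construction, given in section 4.2, attains all the upper bounds. It uses the values of $\beta$ and $L$. We have not determined the power of the logarithm in (iii), or the sign of $M_n$ when $r_1=r_2$.

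The lower bounds in (ii) and (iii) hold even when they are much smaller than $V$. When they are larger, they determine the first-order rate.

**Corollary 2.1.** *Under the conditions of Theorem 2.1, the minimax root mean squared error for estimating $R$ over $\mathcal F$ has exact order $n^{-\min(1/2,\,r_2)}$ if $r_2<r_3$. Otherwise it has order $n^{-\min(1/2,\,r_3)}$, up to logarithmic factors.*

*Put $d_0=\min(4\beta-1,2\beta^2)$. If $d<d_0$, some estimator satisfies $\sup_{\mathcal F}E(T-\hat R_0)^2=o(n^{-1})$. If $d>d_0$, every estimator satisfies $n\sup_{\mathcal F}E(T-R)^2\to\infty$.*

These results concern the Bayes risk. They do not restrict the accuracy with which the error rate of a particular classifier can be estimated in high dimensions.

*2.4. Properties of cross-validation.* Let $d=1$, and consider the classifier obtained by substituting kernel estimators of $f$ and $g$ into $\Delta$. Let CV be the count, with weights $p/m$ and $(1-p)/n$, of the observations in $\mathcal I$ that are misclassified when they are left out.

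**Theorem 2.2.** *Let $d=1$, $\beta>2$ and $L\ge L_0$. Suppose the kernel is a symmetric, compactly supported density with two bounded derivatives, and the two bandwidths are nonrandom and of exact order $n^{-1/5}$. Then, uniformly over $\mathcal F$,*
$$E(\mathrm{CV}-R)^2=V+O(n^{-6/5}\log n).$$
*Consequently $\sup_T\inf_{\mathcal F}\{E(\mathrm{CV}-R)^2-E(T-R)^2\}$ is positive and of exact order $n^{-2r_1}$.*

In this setting the improvement is compatible with good bandwidth choice. Let $\widehat{\rm err}$ be the smoothed bootstrap criterion of Ghosh and Hall, and let $T$ be our estimator. The criterion
$$T+\min\big(n^{-3/4},\ \widehat{\rm err}-\inf\widehat{\rm err}\big)$$
has the same minimisers as $\widehat{\rm err}$. As an estimator of $R$, its mean squared error differs from that of $T$ by $O(n^{-5/4})$, so it too improves on CV by the optimal order.

## 3. NUMERICAL VALUES OF THE THRESHOLDS

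The table evaluates the conditions in section 2.3; it involves no simulation.

| $\beta$ | Case (i) | Case (ii) | Case (iii) | $d_0$ |
|---|---|---|---|---|
| $3/2$ | $d\le2$ | $d=3$ | $d\ge4$ | $9/2$ |
| $2$ | $d\le4$ | $5\le d\le10$ | $d\ge11$ | $7$ |
| $5/2$ | $d\le6$ | $7\le d\le36$ | $d\ge37$ | $9$ |
| $4$ | $d\le11$ | $d\ge12$ | never | $15$ |

For example, let $\beta=2$. The oracle can be beaten uniformly if and only if $d\le4$, and matched to first order if and only if $d\le6$. Uniform root-$n$ consistency is possible if and only if $d\le7$. The minimax rate is $n^{-8/(d+9)}$ for $7\le d\le10$, and $n^{-6/(d+4)}$, up to logarithms, for $d\ge11$. In these dimensions the argument based on regret gives only $n^{-4/(d+4)}$.

## 4. TECHNICAL ARGUMENTS

*4.1. Preliminary arguments.* Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$ or on the pair in $\mathcal F$. Put
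$$D=2\beta+d,\quad h=n^{-1/D},\quad b=n^{-1/(2\beta+1)},\quad\epsilon=h^\beta\log n,\quad r=\min(r_1,r_2,r_3).$$
Then
$$b/n=b^{2\beta+2}=n^{-2r_1},\qquad h^{\beta(\beta+1)}=n^{-r_3},\qquad h^d\le b,\tag{4.1}$$
and $h^d=o(b)$ if $d\ge2$.

With $q=D/(2\beta+1)$ we have $Dr_1=(\beta+1)q$, $Dr_2=4\beta q/(q+1)$ and $Dr_3=(\beta+1)\beta$. If $q_*=\max(q,\beta)$, then
$$Dr_2\le\frac{4\beta q_*}{q_*+1}\le\frac{4\beta q_*}{\beta+1}<(\beta+1)q_*,$$
which proves (2.2). For $0\le j\le\ell$, the quantity $h^{\beta(j+1)}b^{-j}/n=(h^\beta)^{j+1}b^{2\beta+1-j}$ is a geometric mean of $n^{-2r_3}$ and $n^{-2r_1}$ with positive weights. Hence, by (2.2),
$$\max_{0\le j\le\ell}\epsilon^{j+1}b^{-j}/n=O(n^{-2r-c}).\tag{4.2}$$

**Lemma 4.1.** *Let $\mathcal W$ be a nonrandom set of volume $O(h^d)$. Suppose $|Z|\le z$, and that outside an event of probability $O(n^{-4})$, $Z$ equals a function of the observations that fall in $\mathcal W$. Then $|\operatorname{cov}(\hat R_0,Z)|\le Cz(h^d/n)^{1/2}$.*

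*Proof.* Replace $Z$ by that function, truncated at $\pm z$. This changes the covariance by $O(zn^{-4})$. Condition on which observations fall in $\mathcal W$, and on their values. The conditional mean of $\hat R_0$ is a sum of independent terms of size $O(n^{-1})$, each of which takes a fixed value except with probability $O(h^d)$. Its variance is therefore $O(h^d/n)$, and the Cauchy–Schwarz inequality completes the proof. ∎

The next lemma controls all the higher-order corrections. Fix $k\ge2$ and integers $0\le j_1,\ldots,j_k\le\ell$ with $\sum j_i\le k-2$. For $\mathbf w\in\{h,h/2,h/4,\ldots\}^k$, define
$$A=\prod_iw_i^{\beta-j_i},\qquad \Gamma=(\min_iw_i)^{(d-1)/2}\prod_i(h/w_i)^{D/2},\qquad\omega=(\log n)^{\#\{i:\,w_i=h\}}.$$
Put $e_n=n^{-r_2}$ if $d\ge2$ and $r_2<r_3$. Otherwise put $e_n=n^{-\min(r_2,r_3)}(\log n)^C$, with $C$ sufficiently large. In either case $\epsilon^{\beta+1}=O(e_n)$.

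**Lemma 4.2.** $\sum_{\mathbf w}\omega A\min(1,\Gamma)=O(e_n)$.

*Proof.* Each $\beta-j_i$ is positive, so terms with $\min w_i<n^{-C}$ are negligible for large $C$. There are $O\{(\log n)^k\}$ other terms. We first bound the largest, writing $w_i=h^{1+u_i}$ and allowing all real $u_i\ge0$.

Decreasing the smallest $w_i$ increases both $\Gamma$ and $A\Gamma$. It therefore suffices to bound $A$ when $\Gamma\ge1$. With $\gamma=(d-1)/D\in[0,1)$, this constraint reads
$$\sum u_i-\gamma\max u_i\ge\gamma.\tag{4.3}$$
Put $k'=k-2$ and write $A=h^\alpha$. Then
$$\alpha\ge2\beta+k'(\beta-1)+\sum(\beta-j_i)u_i.$$
If $k'\ge\beta$, this gives $\alpha\ge Dr_3$.

Suppose $k'<\beta$, and let $\nu(y)=\#\{i:u_i>y\}$. With integrals over $0<y<\max u_i$, the left side of (4.3) is $\int\{\nu(y)-\gamma\}\,dy$, while $\sum(\beta-j_i)u_i\ge\int\{\nu(y)\beta-k'\}\,dy$. Hence
$$\alpha\ge\min_{1\le\nu\le k}H_\nu(k'),\qquad H_\nu(y)=2\beta+y(\beta-1)+\gamma\,\frac{\nu\beta-y}{\nu-\gamma}.$$
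Each $H_\nu$ is affine, $H_\nu(\beta)\ge Dr_3$, and $k'$ lies between $\max(0,\nu-2)$ and $\beta$. We examine the left endpoint.

If $\nu\le2$, then $H_\nu(0)\ge H_2(0)=4\beta/(2-\gamma)=Dr_2$.

If $\nu\ge4$, then since $\beta>\nu-2$,
$$\frac{H_\nu(\nu-2)}{Dr_2}=\frac\nu4\cdot\frac{\nu\beta-\nu+2}{\beta}\cdot\frac{2-\gamma}{\nu-\gamma}>\frac\nu4\cdot(\nu-1)\cdot\frac1{\nu-1}\ge1.$$

If $\nu=3$, then $H_3(1)=3(3\beta-1)/(3-\gamma)$. We claim that $H_3(1)>Dr_2$ or $H_3(1)\ge Dr_3$. If both failed, we would have
$$6(\beta-1)\le\gamma(5\beta-3)\qquad\text{and}\qquad\gamma\beta(\beta+1)<3(\beta-1)^2.$$
The first inequality forces $\beta<3$. Eliminating $\gamma$ between the two gives $(3\beta-1)(\beta-3)>0$, a contradiction.

Thus $\alpha\ge D\min(r_2,r_3)$ in all cases. Moreover, if $k\ge3$ and $r_2<r_3$, then $\alpha\ge Dr_2+c$; for $\nu\le2$ this uses $k'\ge1$.

It remains to remove the logarithms when $k=2$ and $d\ge2$. For $w_2\le w_1$,
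$$A\min(1,\Gamma)=\min\{(w_1w_2)^\beta,\ n^{-1}w_1^{-d/2}w_2^{-1/2}\}.$$
Put $w_*=n^{-2/(4\beta+d+1)}$. The sum over $w_2$ is at most $Cw_1^{2\beta}$, and also at most $Cw_*^{2\beta}(w_*/w_1)^{\beta(d-1)/(2\beta+1)}$. Summing the smaller bound over $w_1$ gives $O(w_*^{2\beta})=O(n^{-r_2})$. The factor $\omega$ matters only when $w_1=h$, and it is absorbed because $w_*/h$ is a negative power of $n$. ∎

*4.2. Construction of the estimator.* Discarding boundedly many observations changes $\hat R_0$ by $O(n^{-1})$ and $V$ by $O(n^{-2})$. We may therefore assume that the samples divide evenly whenever required. Split each sample into halves. We construct an estimator $T_1$ that uses the first halves as a pilot.

*Step 1: The pilot.* Let $K$ be a compactly supported $C^\infty$ function with integral 1 and vanishing moments of orders $1,\ldots,\ell$. Put $K_w=w^{-d}K(\cdot/w)$. Let $\tilde\Delta$ be the kernel estimator of $\Delta$ computed from the pilot data with $K_h$. By Bernstein's inequality on a polynomially fine grid, the event $\mathcal G$ that
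$$\sup_{\mathcal I}|\partial^{\mathbf j}(\tilde\Delta-K_h*\Delta)|\le h^{\beta-|\mathbf j|}\log n\quad\text{for all }|\mathbf j|\le\ell$$
has probability $1-O(n^{-4})$. Also $|\partial^{\mathbf j}(K_w*\Delta-\Delta)|\le Cw^{\beta-|\mathbf j|}$. All bounds in this subsection are asserted on $\mathcal G$. If the construction is undefined, which can happen only off $\mathcal G$, we set $T_1=0$.

There is a fixed closed cube $\mathcal I_0$ in the interior of $\mathcal I$ such that $|\Delta|\ge1/(2L)$ on $\mathcal I\setminus\mathcal I_0$. Choose finitely many $C^\infty$ functions $\chi\ge0$ that sum to 1 on $\mathcal I_0$. Each is supported in a cube whose double, $\mathcal C$, lies in $\mathcal I$. The cubes are so small that, for every pair in $\mathcal F$, $\nabla\Delta$ varies by at most $1/(8L)$ on $\mathcal C$.

Call $\chi$ *active* if $|\nabla\tilde\Delta|\ge1/(2L)$ at the centre of $\mathcal C$. If $\chi$ is inactive, then $|\Delta|\ge1/(4L)$ on $\mathcal C$. If it is active, choose the signed coordinate direction in which $\tilde\Delta$ increases fastest at the centre. Write $x=(s,t)$, with $t$ the coordinate in that direction. Both $\partial_t\Delta$ and $\partial_t\tilde\Delta$ then exceed $1/(4L)$ on $\mathcal C$.

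Let $t(s)$ and $\tilde t(s)$ be the zeros in $\mathcal C$ of $\Delta(s,\cdot)$ and $\tilde\Delta(s,\cdot)$. If either lies within $O(\epsilon)$ of the support of $\chi$, then both exist and they differ by $O(\epsilon)$. Other values of $s$ contribute zero to everything below. When $d=1$, integrals over $s$ are omitted.

Define $\tilde{\mathcal E}_1,\tilde{\mathcal E}_2$ by substituting $\tilde\Delta$ for $\Delta$. The regret of the pilot classifier is
$$\tilde Q=pF(\tilde{\mathcal E}_1)+(1-p)G(\tilde{\mathcal E}_2)-R=\sum_{\chi\text{ active}}\int Q_\chi(s)\,ds,\qquad Q_\chi(s)=-\int_{\tilde t(s)}^{t(s)}\chi\Delta\,dt .$$

*Step 2: Expansion of the regret.* Let $a_j$ and $\tilde a_j$ be the $j$th Taylor coefficients in $t$ of $\Delta$ and $\tilde\Delta$ at $(s,\tilde t(s))$. Put $z_j=a_j-\tilde a_j$, so that $z_0=a_0$. We claim that
$$Q_\chi(s)=\sum W(s)\,z_{j_1}(s)\cdots z_{j_k}(s)+O(\epsilon^{\beta+1}).\tag{4.4}$$
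Here the sum is over a fixed finite family of monomials, of degrees $2\le k\le k_0$. The coefficients $W(s)$ are bounded, and are computable from $\chi$, $\tilde t(s)$ and the $\tilde a_j$. Each monomial satisfies
$$\textstyle\sum_ij_i\le k-2,\quad\text{and, for each $i$, at least $j_i+1$ of the other indices are zero.}\tag{4.5}$$

To prove this, note that $Q_\chi(s)$ is the maximum of $-\int_0^v(\chi\Delta)(s,\tilde t+u)\,du$ over $|v|\le C\epsilon$. Replacing $\Delta$ by $P(u)=\sum_{j\le\ell}a_ju^j$ changes the maximum by $O(\epsilon^{\beta+1})$. The new maximum is attained at the small zero of $P$. With that endpoint fixed, replace $\chi$ by its Taylor polynomial $\chi_\ell$ of degree $\ell$, at a further cost of $O(\epsilon^{\ell+3})$.

Substituting $u=a_0v$ gives
$$-a_0^2\int_0^{v_0}\chi_\ell(a_0v)\Big(1+a_1v+\sum_{j=2}^\ell a_0^{j-1}a_jv^j\Big)dv,$$
where $v_0$ is the zero of the bracket near $-1/a_1$. By the implicit function theorem, the integral is analytic in the variables
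$$z_0,\qquad z_1,\qquad z_0^{j-1}(\tilde a_j+z_j)\quad(2\le j\le\ell).$$
It is uniformly bounded on a fixed complex neighbourhood of the origin, and each variable is $O(n^{-c})$. Truncating the power series at a sufficiently high fixed order proves (4.4). Property (4.5) follows from the form of these variables and the factor $a_0^2=z_0^2$.

*Step 3: Estimation of the monomials.* Write $z_j=\sum_wz_{j,w}$, where $w$ ranges over $h,h/2,\ldots$, and
$$z_{j,h}=\frac1{j!}\,\partial_t^j(K_h*\Delta-\tilde\Delta),\qquad z_{j,w}=\frac1{j!}\,\partial_t^j\{(K_w-K_{2w})*\Delta\}\quad(w<h),$$
evaluated at $(s,\tilde t(s))$. Then $|z_{j,w}|\le Cw^{\beta-j}$, with an extra factor $\log n$ if $w=h$.

Divide the second halves of the samples into $k_0$ equal blocks. Define $\hat z^{(i)}_{j,w}$ by replacing $\Delta(x)\,dx$, in these convolutions, by the version of $p\hat F-(1-p)\hat G$ computed from block $i$. Put
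$$\hat Q=\sum_{\chi\text{ active}}\ \sum_{\text{monomials}}\ \sum_{\mathbf w:\,\Gamma\le1}\ \int W(s)\prod_{i=1}^k\hat z^{(i)}_{j_i,w_i}(s)\,ds.\tag{4.6}$$
Since $\Gamma^2\ge n^{-1}(\min w_i)^{-2\beta-1}$, every retained scale is at least $b$. The number of terms is therefore at most a power of $\log n$.

*Step 4: Smoothing.* Choose a bounded function $\kappa$, supported on $[-1,1]$, that is orthogonal to polynomials of degree at most $\ell$ and satisfies $\int_{-1}^0\kappa=1$. Define
$$\phi(x)=\sum_{\chi\text{ active}}\chi(s,\tilde t(s))\ \kappa\Big(\frac{t-\tilde t(s)}b\Big).$$
Let $\hat F_2,\hat G_2$ be the empirical distributions of the second halves, and put $\hat\mu=p\hat F_2-(1-p)\hat G_2$. For a small constant $\theta>0$, set
$$T_1=p\hat F_2(\tilde{\mathcal E}_1)+(1-p)\hat G_2(\tilde{\mathcal E}_2)-\hat Q-\theta\int\phi\,d\hat\mu .$$
Define $T_2$ by interchanging the halves. Our estimator $T$ is $(T_1+T_2)/2$, truncated to $[0,1]$.

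*4.3. Proof of the upper bounds in Theorem 2.1.* Let $\hat R_{02}$ be the oracle computed from the second halves, and put $Z=(T_1-\hat R_{02})I(\mathcal G)$. By symmetry between the halves,
$$E(T-R)^2-V\le2\operatorname{cov}(\hat R_0,Z)+EZ^2+O(n^{-4}).\tag{4.7}$$
Let $E'$ denote expectation given the pilot. On $\mathcal G$ we have $Z=N_0-N_1+B_1-\theta(N_2+B_2)$, where
$$N_0=\hat\mu(\tilde{\mathcal E}_1)-\hat\mu(\mathcal E_1)-\tilde Q,\qquad N_1=\hat Q-E'\hat Q,\qquad B_1=\tilde Q-E'\hat Q,$$
$$B_2=\int\phi\Delta\,dx,\qquad N_2=\int\phi\,d\hat\mu-B_2.$$
Set all five terms to zero off $\mathcal G$. Each $N_i$ is conditionally centred. Its covariance with $\hat R_0$ is therefore half its expected conditional covariance with $\hat R_{02}$.

*The term $N_0$.* The sets $\tilde{\mathcal E}_1$ and $\mathcal E_1$ differ on a set of volume $O(\epsilon)$. Hence both $EN_0^2$ and $|\operatorname{cov}(\hat R_0,N_0)|$ are $O(\epsilon/n)$.

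*The term $N_1$.* The conditional covariance of $\hat z^{(i)}_{j,w}(s)$ and $\hat z^{(i)}_{j,w}(s')$ is bounded in absolute value by
$$C(nw^{d+2j})^{-1}=Cw^{2(\beta-j)}(h/w)^D .$$
If $|s-s'|>Cw$, the two kernels have disjoint supports. Their expectations are bounded, so the covariance is then $O(n^{-1})$. The double integral of its absolute value is therefore at most $Cw^{d-1}$ times the displayed bound.

Expand one integral in (4.6) according to the set $S$ of factors that are replaced by their centred versions. The blocks are independent, so its conditional variance is at most
$$C\omega^2A^2\sum_{S\ne\emptyset}\big(\min_{i\in S}w_i\big)^{d-1}\prod_{i\in S}(h/w_i)^D\le C\omega^2A^2\Gamma^2 .$$
The last inequality holds because adding an index $i$ to $S$ multiplies the summand by at least $(h/w_i)^{D-d+1}\ge1$. Minkowski's inequality and Lemma 4.2 give $EN_1^2\le Ce_n^2$.

The conditional covariance of $\hat R_{02}$ and $\hat z^{(i)}_{j,w}(s)$ is $O(w^{-j}/n)$, because the kernel has $L_1$ norm $O(w^{-j})$. By (4.5), the product of the means of the other factors is $O(\epsilon^{j+1})$. Since $w\ge b$, (4.2) gives $\operatorname{cov}(\hat R_0,N_1)=o(n^{-2r})$.

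*The term $B_1$.* Write $B_1$ as a sum, over $\chi$ and the possible directions, of integrals $\int B(s)\,ds$. Here $B(s)=0$ unless $\chi$ is active with that direction. Otherwise $B(s)$ consists of the remainder in (4.4) and the omitted terms, those with $\Gamma>1$. By Lemma 4.2, $|B(s)|\le Ce_n$.

On $\mathcal G$, $B(s)$ is determined by the pilot observations within $Ch$ of two nonrandom points: the centre of $\mathcal C$ and $(s,t(s))$. The former observations determine activity and direction. The latter determine $\tilde t(s)$ and the $\tilde a_j$. Applying Lemma 4.1 for each $s$, and using (4.1), we obtain
$$|B_1|\le Ce_n,\qquad|\operatorname{cov}(\hat R_0,B_1)|\le Ce_n(b/n)^{1/2}.$$

*The term $B_2$.* The vanishing moments of $\kappa$ show that each line contributes $O(b^{\beta+1})$, so $B_2^2\le Cb/n$. If $d\ge2$, the argument just given yields
$$\operatorname{cov}(\hat R_0,B_2)=O\{b^{\beta+1}(h^d/n)^{1/2}\}=o(b/n).$$
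If $d=1$, every cube containing a zero of $\Delta$ is active, with a nonrandom direction. The function $y\mapsto\chi(y)\int\kappa(u/b)\Delta(y+u)\,du$ has derivative $O(b^\beta)$. Thus, on $\mathcal G$, $B_2$ is within $O(\epsilon b^\beta)=o(b^{\beta+1})$ of a constant. Lemma 4.1 again gives a covariance of $o(b/n)$.

*The term $N_2$.* Since $\phi$ is bounded and its support has volume $O(b)$, we have $EN_2^2\le Cb/n$. Integration along lines, using $\int_{-1}^0\kappa=-\int_0^1\kappa=1$, shows that the conditional covariance of $\hat R_{02}$ and $N_2$ is
$$2b\sum_{\chi\text{ active}}\int\Big[\chi\Big\{\frac{p^2f}m+\frac{(1-p)^2g}n\Big\}\Big](s,t(s))\,ds+O\Big(\frac{b^2+\epsilon}n\Big).$$
At a zero of $\Delta$, one of the densities has gradient at least $1/L$. That density is nonnegative and has a Hölder gradient, so its value there is at least $c$. On the zero set, the active functions $\chi$ sum to 1, and $ds$ is at least a constant multiple of surface measure. The zero set has surface measure at least $c$, because near any zero it is a graph over a ball of fixed radius. Hence $\operatorname{cov}(\hat R_0,N_2)\ge(cb-C\epsilon)/n$.

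Substituting these bounds into (4.7), and using (4.2), we find that
$$E(T-R)^2-V\le-(c\theta-C\theta^2)\frac bn+Ce_n\Big(\frac bn\Big)^{1/2}+Ce_n^2+o(n^{-2r}).$$
Fix $\theta$ small, and absorb the cross term using the inequality between arithmetic and geometric means. Uniformly over $\mathcal F$,
$$E(T-R)^2-V\le-c\,n^{-2r_1}+Ce_n^2+o(n^{-2r}).$$
Since $d=1$ always falls in case (i), this gives every upper bound in the theorem. We have also shown that
$$E(T-\hat R_0)^2\le C\{e_n^2+(b+\epsilon)/n\}.\tag{4.8}$$

*4.4. Proof of the lower bounds in Theorem 2.1.* Now let $t$ denote the last coordinate. Fix compactly supported $C^\infty$ densities $f_0,g_0$, positive on a neighbourhood of $\mathcal I$, that satisfy (2.1) for some $L$. We require that the corresponding $\Delta_0$ equal $c_1t$ on a cube $\mathcal C_0=[-c_0,c_0]^d$ in the interior of $\mathcal I$.

To obtain such a pair, start from a smooth defining function of a convex body that lies inside $\mathcal I$ and has a flat face through the origin. Near $\mathcal I$, let $\Delta_0$ be a small multiple of this function and let $g_0$ be a small constant. Place the remaining mass outside $\mathcal I$. Denote the error sets of this pair by $\mathcal E_1^0,\mathcal E_2^0$.

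We consider pairs $(f_0+c_1\delta/p,\ g_0)$, where $\delta$ is supported in $\mathcal C_0$ and
$$\int\delta=0,\qquad\|\delta\|_\beta\le C_0,\qquad\sup|\delta|\le\eta=\eta_n\to0.\tag{4.9}$$
Here $C_0$ is a fixed constant, large enough for the two constructions below. The regret of the classifier based on $\Delta_0$ is
$$Q(\delta)=\int_{\mathcal I}|\Delta|\,I(\Delta\Delta_0<0)\,dx,\qquad\Delta=\Delta_0+c_1\delta .$$

*Step 1: Removing the oracle's variance.* Put $a=\eta+b$. Let $J_i$ be the convolution of the indicator of $\mathcal E^0_i$ with a compactly supported $C^\infty$ density, rescaled to width $a$. Define $\psi_1=f_0(J_1-\int J_1f_0)$ and $\psi_2=g_0(J_2-\int J_2g_0)$. For $|\sigma|\le a^{-1/2}$, put
$$f_\sigma=f_0+c_1\delta/p+\sigma pn^{1/2}m^{-1}\psi_1,\qquad g_\sigma=g_0+\sigma(1-p)n^{-1/2}\psi_2.$$
The added terms are $O(\tau)$, where $\tau=(na)^{-1/2}\le a^\beta\le a$. Their Hölder norms are $O(\tau a^{-\beta})=O(1)$. By interpolation, the gradients of all the perturbations tend to zero. Hence $(f_\sigma,g_\sigma)\in\mathcal F$ if $L_0$ is large enough.

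Give $\sigma$ the density $a^{1/2}\cos^2(\pi a^{1/2}\sigma/2)$, whose Fisher information is $\pi^2a$. Let $\bar E$ average over $\sigma$ and the data.

**Lemma 4.3.** *Let $T$ be an estimator with values in $[0,1]$. Put $\hat R^0=p\hat F(\mathcal E_1^0)+(1-p)\hat G(\mathcal E_2^0)$ and $U=\hat R^0-T$. For every $\delta$ satisfying* (4.9),
$$\bar E\{(T-R)^2-V\}\ge\tfrac14\bar E\{U-Q(\delta)\}^2-Ca/n,$$
*where $R$ and $V$ are evaluated at $(f_\sigma,g_\sigma)$.*

*Proof.* Fix $\sigma$, and put $S=n^{1/2}(\hat R^0-E\hat R^0)$ and $Z=n^{1/2}\{U-Q(\delta)\}$. The error sets differ from $\mathcal E_1^0,\mathcal E_2^0$ only where $|\Delta_0|\le Ca$, a set of volume $O(a)$. Therefore $nV=ES^2+O(a)$. For the same reason, the terms involving $\sigma$ change the regret by $O(\tau a)=O\{(a/n)^{1/2}\}$.

It follows that $n^{1/2}(T-R)=S-Z+y$, where $y$ is nonrandom and $y^2\le Ca$. Thus
$$n\{E(T-R)^2-V\}\ge\tfrac12EZ^2-2E(SZ)-Ca.\tag{4.10}$$

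The score for $\sigma$ is
$$S_1=n^{1/2}\Big\{p\int\frac{\psi_1}{f_\sigma}\,d\hat F+(1-p)\int\frac{\psi_2}{g_\sigma}\,d\hat G\Big\}.$$
The ratios $f_0/f_\sigma$ and $g_0/g_\sigma$ equal $1+O(a)$, and $J_i$ equals the indicator of $\mathcal E_i^0$ outside a set of volume $O(a)$. Hence $E(S-S_1)^2\le Ca$.

Also $E(S_1Z)=\partial_\sigma EZ$. Integrating by parts against the density of $\sigma$, and using the Cauchy–Schwarz inequality, gives $|\bar E(S_1Z)|\le\pi(a\bar EZ^2)^{1/2}$. Therefore
$$2|\bar E(SZ)|\le C(a\bar EZ^2)^{1/2}\le\tfrac14\bar EZ^2+Ca.$$
Averaging (4.10) completes the proof. ∎

Restricting $T$ to $[0,1]$ loses nothing. Taking $\delta=0$ and $\eta=0$ gives $M_n\ge-Cb/n$. This is the lower bound in (i), and also in the case $r_1=r_2$.

In the other cases $d\ge2$. We shall construct two priors on $\delta$ with the following properties.

* For some $Q_0$ and $\varrho>0$, one prior gives probability at least $0.9$ to $Q\le Q_0-\varrho$, and the other gives probability at least $0.9$ to $Q\ge Q_0+\varrho$.
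* For each $\sigma$, the two marginal laws of the data are within total variation distance $1/2$.

The statistic $U$ does not depend on $\delta$. The test that compares $U$ with $Q_0$ has error probabilities summing to at least $1/2$. So the two probabilities that $|U-Q|\ge\varrho$ sum to at least $0.3$, and Lemma 4.3 gives
$$M_n\ge c\varrho^2-C(\eta+b)/n.\tag{4.11}$$

Both constructions use the following notation. Let $v$ be a product of $d$ univariate $C^\infty$ functions with values in $[0,1]$, each supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Given a small width $w$, pack $[-c_0,c_0]^{d-1}$ with disjoint cubes of side $2w$ and centres $s_i$, their number being of exact order $w^{1-d}$. Put
$$v_i(s,t)=v\Big(\frac{s-s_i}w,\frac tw\Big),\qquad v_i^*(s,t)=v\Big(\frac{2(s-s_i)}w,\frac{2t}w\Big).$$
Then $v_i=1$ on the support of $v_i^*$. For any function $u$, write $u^\flat(s,t)=u(s,t)-u(s,t-c_0/2)$. The translated copy makes the integral zero, and is too far from the boundary to affect $Q$. We call the support of $v_i^\flat$ the $i$th cell.

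*Step 2: Case (ii).* Take $w=n^{-2/(4\beta+d+1)}$ and $\eta=c_2w^\beta$. Under the first prior, $\delta=0$. Under the second, $\delta=\eta\sum_i\pm v_i^\flat$, with independent, equiprobable signs. In the first case $Q=0$. In the second, every line on which some $v_i(s,0)=1$ contributes $c_1\eta^2/2$, so $Q\ge c\eta^2$.

Let $\lambda_i=\int(c_1\eta v_i^\flat/p)^2/f_\sigma$, where $f_\sigma$ is computed with $\delta=0$. Then $\lambda_i\le C\eta^2w^d$. The second moment of the mixture likelihood ratio equals
$$E\Big(1+\sum_i\pm\lambda_i\Big)^m\le\prod_i\cosh(m\lambda_i)\le\exp(Cn^2\eta^4w^{d+1})=\exp(Cc_2^4).$$
For small $c_2$, the total variation distance is therefore at most $1/2$.

We may apply (4.11) with $\varrho=cn^{-r_2}$. Since $r_2<r_1<2/3$, both $b/n$ and $\eta/n=c_2n^{-1-r_2/2}$ are $o(n^{-2r_2})$. This proves the lower bound in (ii).

*Step 3: Case (iii).* Take $w=h$, $N=\lceil\log n\rceil$ and $\xi=h^\beta/\{\pi(N+1)\}$. Let the variables $\zeta_i$ be independent, each a sum of $N+1$ independent variables uniform on $[-\pi\xi,\pi\xi]$. The two priors correspond to the two choices of a sign, common to all cells, in
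$$\delta=\sum_i\Big\{\zeta_iv_i\pm\xi^\beta v_i^*\sin\Big(\frac{t+\zeta_i}\xi\Big)\Big\}^\flat .$$
Since $|\zeta_i|\le h^\beta$ and $\xi\le h$, (4.9) holds with $\eta=2h^\beta$.

The phase $\zeta_i/\xi$, taken modulo $2\pi$, is uniform and is independent of any $N$ of the summands of $\zeta_i$. Each monomial in the expansion of $\zeta_i^k$, for $k\le N$, involves at most $N$ summands. Hence
$$E(\zeta_i^k\mid\zeta_i/\xi\bmod2\pi)=E\zeta_i^k\qquad(k\le N).\tag{4.12}$$

We first show that the priors separate $Q$. On a line where $v_i^*(s,0)>0$, the zero of $\Delta$ in $\mathcal C_0$ is at $t=-\zeta_i$. That line contributes
$$c_1\Big[\tfrac12\zeta_i^2\pm\xi^{\beta+1}v_i^*(s,0)\{1-\cos(\zeta_i/\xi)\}\Big]$$
to $Q$. The contributions of the other lines do not depend on the sign. Since $E\cos(\zeta_i/\xi)=0$, the two prior means of $Q$ differ by at least $c\xi^{\beta+1}$.

The cells contribute independently, so under each prior $Q$ has standard deviation $O(h^{2\beta+(d-1)/2})$. This is $o(\xi^{\beta+1})$, because $r_3\le r_2$ implies
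$$\beta(\beta+1)\le Dr_2=2\beta+\frac{2\beta(d-1)}{4\beta+d+1}<2\beta+\frac{d-1}2.$$
The separation property therefore holds with $\varrho=c\xi^{\beta+1}$.

Next we show that the data cannot distinguish the priors. Write the ripple in cell $i$ as $\xi^\beta v_i^*\sin(t/\xi+\alpha_i)$, where $\alpha_i$ is $\zeta_i/\xi$ or $\zeta_i/\xi+\pi$, modulo $2\pi$. Reveal every $\alpha_i$, and also which observations fall in which cell. The revealed variables have the same law under both priors, because the phases are uniform and $\delta$ does not change the cell probabilities. Conditionally on them, the cells are independent. By (4.12), the first $N$ conditional moments of $\zeta_i$ are the same under both priors.

Suppose cell $i$ contains $m_i$ observations from the first sample. Take as reference their conditional law with the same ripple but without the term $\zeta_iv_i^\flat$. The likelihood ratio is then
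$$\prod_j\{1+\zeta_iu(X_j)\}=\sum_k\zeta_i^k\,\Sigma_k,$$
where $u$ is bounded and has mean zero, and $\Sigma_k$ is the $k$th elementary symmetric function of the $u(X_j)$. Under the reference law the $\Sigma_k$ are orthogonal, and $E\Sigma_k^2\le\binom{m_i}kC^k$.

Terms with $k\le N$ cancel between the two mixtures. The squared total variation distance within the cell is thus at most
$$\sum_{k>N}\binom{m_i}k(Ch^{2\beta})^k.$$
Since $E\binom{m_i}k\le(Cnh^d)^k/k!$ and $nh^{2\beta+d}=1$, this has expectation at most $\sum_{k>N}C^k/k!$, which is smaller than every negative power of $n$. Taking square roots and summing over the cells shows that the total variation distance tends to zero, uniformly in $\sigma$.

Finally, $r_1>r_3$ by (2.2). Hence (4.1) and (4.2) give $(\eta+b)/n=O(n^{-2r_3-c})$, and (4.11) yields
$$M_n\ge c\xi^{2\beta+2}\ge c\,n^{-2r_3}(\log n)^{-2\beta-2}.$$
This completes the proof of Theorem 2.1. ∎

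*4.5. Proofs of Corollary 2.1 and Theorem 2.2.* Since $0\le V\le C/n$, the minimax mean squared error lies between $M_n$ and $M_n+C/n$. It is also at least $c/n$, by Lemma 4.3 with $\delta=0$, because $V\ge c/n$ for those pairs. The condition $d<d_0$ is equivalent to $r>1/2$, and $d>d_0$ is equivalent to $r<1/2$. The corollary now follows from Theorem 2.1 and (4.8).

For Theorem 2.2, let $\hat\Delta$ be the kernel estimator of $\Delta$, and put $\delta_n=n^{-2/5}\log n$. By Bernstein's inequality, the following hold with probability $1-O(n^{-4})$. First, $|\hat\Delta-\Delta|\le\delta_n$ and $\hat\Delta'-\Delta'=o(1)$, uniformly on $\mathcal I$. Secondly, every interval $\mathcal J\subset\mathcal I$ satisfies
$$|\hat F(\mathcal J)-F(\mathcal J)|+|\hat G(\mathcal J)-G(\mathcal J)|\le C\{(n^{-1}|\mathcal J|\log n)^{1/2}+n^{-1}\log n\}.$$

On this event, $\hat\Delta$ has one zero within $C\delta_n$ of each of the boundedly many zeros of $\Delta$. It has no other zeros in $\mathcal I$, and its slope near each zero is bounded away from zero. Deleting an observation changes $\hat\Delta$ by $O(n^{-4/5})$, and so affects classification only within $O(n^{-4/5})$ of these zeros.

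Thus $\mathrm{CV}-\hat R_0$ equals $O(n^{-4/5})$ plus a signed sum of the values of $p\hat F-(1-p)\hat G$ on the intervals between corresponding zeros. Hence
$$|\mathrm{CV}-\hat R_0|\le C\{\delta_n^2+(n^{-1}\delta_n\log n)^{1/2}\}\le Cn^{-7/10}\log n.$$
The Cauchy–Schwarz inequality gives the stated expansion. Since $2r_1<6/5$ when $\beta>2$, the final assertion follows from Theorem 2.1(i). ∎
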